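# The Fisher Kernel as a Lower Bound for Averaged Leave-one-out Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-one-out (LOO) kernel of Tsuda and Kawanabe can be computed from any density estimator, but its link to the Fisher kernel was established only for maximum likelihood. We consider any permutation-invariant estimator, which may be discontinuous or inefficient, and any regular parametric family, which the estimator need not know. We write the kernel in a dual form that is defined at unseen examples, and average it logarithmically over sample sizes. At almost every parameter where the squared Hellinger risk is $O((\log n)^\kappa/n)$ with $\kappa<1$, this average is almost surely the Fisher kernel plus a positive semidefinite kernel, up to a vanishing error. The statement is false for every $\kappa>1$. We also prove that the Efron–Stein inequality holds almost surely, in logarithmic average, for every symmetric statistic. As an application, a black-box density estimator with a parametric rate on two-class mixtures yields a kernel that learns the class posterior, for almost every class proportion and in the limit of many unlabeled examples.

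## 1 Introduction

The Fisher kernel [10] turns a generative model into a feature space. Its main justification is that, when the class label is a latent variable of the model, the class posterior is linear in these features [10, 19]. It requires a parametrization and its derivatives. Tsuda and Kawanabe [20] removed this requirement by representing each example by the change that its deletion causes in the density estimate. They proved that the resulting LOO kernel converges to the Fisher kernel for maximum likelihood in a regular model. They left open what it contains for other estimators, and how to define it at unseen examples.

Later analyses of deletion effects mostly rely on the structure of the estimator, such as a regular posterior [9], smooth estimating equations [12] or convexity [3]. For general estimators the outlook is poor. The trace of the LOO kernel is essentially the jackknife variance, which is inconsistent even for the median [6]. If a sample mean is rounded to a grid of width $n^{-1/2}$, its rate is unchanged, but its LOO kernel is typically zero (Section 5). The Efron–Stein inequality [7] holds for all symmetric statistics, but only in expectation, so it says nothing about the kernel that one observes.

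In this paper, we show that these pathologies disappear when the kernel is averaged over the sample size $n$ with weights $1/n$. The estimator must be permutation-invariant, but no smoothness, stability or unbiasedness is assumed.

- For every symmetric statistic and every distribution, the averaged jackknife is almost surely conservative in the limit (Theorem 1).
- In a regular family, at almost every parameter where the risk is $O((\log n)^\kappa/n)$ with $\kappa<1$, the averaged LOO kernel in dual form dominates the Fisher kernel (Theorem 2). The critical exponent is exactly 1 (Theorem 4).
- At such parameters, the excess of the trace over the model dimension equals the squared distance between the LOO and Fisher features. Zero excess forces efficiency up to a deterministic shift, in logarithmic average (Theorem 3).

The closest earlier results are the almost everywhere convolution theorem [21, Theorem 8.9], which goes back to Le Cam [11], and the bounds on cumulative risk in [1, 15]. These concern the error of an estimator, which involves the unknown truth. Ours concern a kernel that is computed from one sequence of observations. Delete-$d$ methods [16] repair the jackknife by changing the resampling scheme, whereas we keep single deletions.

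Several tools are borrowed. Logarithmic averaging comes from almost sure central limit theory [4, 5]. The pairing of a forward and a backward martingale is in the spirit of Lyons and Zheng [13]. We also use Owen's formula for Shapley values [14] and the stability of bagging [17].

## 2 The averaged LOO kernel

Let $X_1,X_2,\dots$ be i.i.d. on a space $\mathcal X$ with reference measure $\mu$, and let $H=L^2(\mu)$ be separable. An *estimator* is a sequence of symmetric measurable maps $T_n:\mathcal X^n\to H$ with $\|T_n\|\le2$. The main case is $T_n=2\sqrt{\hat p_n}$ for a density estimate $\hat p_n$. Write $X^{(i)}$ for $(X_1,\dots,X_n)$ without $X_i$, and $T_n^{(i)}=T_{n-1}(X^{(i)})$. The LOO features and the LOO kernel of [20] are

$$\phi_{n,i}=(n-1)\big(T_n-T_n^{(i)}\big),\qquad K_\ell(X_i,X_j)=\langle\phi_{n,i},\phi_{n,j}\rangle .$$

The logarithmic average of a sequence $y_n$ is

$$\mathcal L_N[y_n]=\frac1{h_N}\sum_{n=2}^N\frac{y_n}{n},\qquad h_N=\sum_{n=2}^N\frac1n .$$

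Throughout, $N\to\infty$ along powers of two, and $C$ denotes constants that do not depend on the sample size.

**Unseen examples.** The operator $C_n=n^{-1}\sum_i\phi_{n,i}\otimes\phi_{n,i}$ has the same nonzero eigenvalues as the matrix $K_\ell/n$. Its integral kernel $n^{-1}\sum_i\phi_{n,i}(x)\phi_{n,i}(x')$ is defined on all of $\mathcal X\times\mathcal X$. We call it the *dual form* of the LOO kernel. Our main object is its average

$$\bar C_N=\mathcal L_N[C_n].$$

**Averaging to zero.** The following lemma is used in both main proofs.

**Lemma 1.** *Let $0\le\kappa<1$. In each of the following cases, the Hilbert-space-valued functions $y_n$ satisfy $\mathcal L_N[y_n]\to0$ almost everywhere.*

*(a) The $y_n$ are square integrable on some measure space, and $|\int\langle y_m,y_n\rangle|\le C(\log n)^\kappa\sqrt{m/n}$ for $2\le m\le n$.*

*(b) $y_n=Y_n-EY_n$, where $Y_n$ is a symmetric function of $X_1,\dots,X_n$ and $E\|Y_n\|^2\le C(\log n)^\kappa$.*

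*(c) $y_n=\sum_{i=1}^n g_n(X^{(i)};X_i)$, where $g_n$ is symmetric in its first $n-1$ arguments, has mean zero in its last argument, and satisfies $nE\|g_n\|^2\le C(\log n)^\kappa$.*

(Proof) We first show that, for every interval $I$ of integers $n\ge2$,

$$\int\Big\|\sum_{n\in I}\frac{y_n}n\Big\|^2\le C(\log\max I)^\kappa\sum_{n\in I}\frac1n. \tag{1}$$

In case (a), expand the square and use $\sum_{m\le n}m^{-1/2}\le2\sqrt n$.

In case (b), use the Hoeffding decomposition [8] of $Y_n$. Conditioning on $X_1,\dots,X_m$ multiplies the variance of its part of order $k\ge1$ by $\binom mk/\binom nk\le m/n$. Hence $E\|E[y_n|X_1,\dots,X_m]\|^2\le(m/n)E\|y_n\|^2$, and case (a) applies.

In case (c), let $\mathcal G_n$ be generated by the symmetric functions of $X_1,\dots,X_n$ together with $X_{n+1},X_{n+2},\dots$. These $\sigma$-fields decrease. Write $g_n$ for $g_n(X_1,\dots,X_{n-1};X_n)$. It is $\mathcal G_{n-1}$-measurable, and $y_n/n=E[g_n|\mathcal G_n]$. The $g_n$ are forward martingale differences, and the $g_n-y_n/n$ are backward martingale differences. Each sequence is therefore orthogonal, with second moments at most $E\|g_n\|^2$. Subtracting the two sums gives (1).

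We finish with the Rademacher–Menshov argument. Let $x_j=\sum_{2^{j-1}<n\le2^j}y_n/n$. For $J\le2^k$, the set $\{1,\dots,J\}$ is a disjoint union of at most $k+1$ dyadic intervals. Summing (1) over all dyadic intervals gives

$$\int\max_{J\le2^k}\Big\|\sum_{j\le J}x_j\Big\|^2\le C(k+1)^2\,2^{k(1+\kappa)} .$$

After division by $4^k$, the right side is summable in $k$. Thus $\sum_{j\le J}x_j=o(J)$ almost everywhere. Since $h_{2^J}\asymp J$, the lemma follows. ∎

## 3 The LOO kernel for arbitrary estimators

In this section there is no model and no condition on the rate. Let $t_n$ be symmetric real statistics, such as the value of a density estimate at a point. Their jackknife sum of squares is

$$J_n=\sum_{i=1}^n\big(t_n^{(i)}-\bar t_n\big)^2,\qquad \bar t_n=\frac1n\sum_i t_n^{(i)} .$$

Efron and Stein [7] proved that $EJ_n\ge\operatorname{Var}t_{n-1}$. We prove a pathwise version. Let $[y]_R$ denote $y$ clipped to $[-R,R]$.

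**Theorem 1.** *Fix $R>0$ and deterministic sequences $a_n>0$ and $c_n$. Let $\sigma_n^2=\operatorname{Var}\,[a_n(t_{n-1}-c_n)]_R$. Then, almost surely,*

$$\liminf_N\ \mathcal L_N\big[a_n^2J_n-\sigma_n^2\big]\ge0 .$$

*In particular, if $a_n(t_{n-1}-c_n)$ converges in law to a distribution with variance $\sigma^2\in[0,\infty]$, then $\liminf_N\mathcal L_N[a_n^2J_n]\ge\sigma^2$ almost surely.*

(Proof) Let $Y^{(i)}=[a_n(t_n^{(i)}-c_n)]_R$ and $Y=n^{-1}\sum_iY^{(i)}$. Put $J_n'=\sum_i(Y-Y^{(i)})^2$. Since $J_n'=(2n)^{-1}\sum_{i,j}(Y^{(i)}-Y^{(j)})^2$ and clipping is a contraction, we have $J'_n\le a_n^2J_n$.

Let $Y=\sum_IY_I$ be the Hoeffding decomposition, and define the Shapley values $s_i=\sum_{I\ni i}Y_I/|I|$. They satisfy

$$\sum_is_i=Y-EY,\qquad E[s_i|X^{(i)}]=0,\qquad E\sum_is_i^2\le\operatorname{Var}Y .$$

They are also bounded. Let $A$ contain each index independently with probability $q$, and let $E_A$ average over $A$. Since $E[Y|X_A]=\sum_{I\subseteq A}Y_I$,

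$$s_i=\int_0^1\frac{E_A\big[\,E[Y|X_A]\,(\mathbf 1_{i\in A}-q)\big]}{q(1-q)}\,dq .$$

The variables $(\mathbf 1_{i\in A}-q)/\sqrt{q(1-q)}$ are orthonormal. Bessel's and Minkowski's inequalities give

$$\Big(\sum_is_i^2\Big)^{1/2}\le\int_0^1\frac{R\,dq}{\sqrt{q(1-q)}}=\pi R .$$

Now sum the inequality $(Y-Y^{(i)})^2\ge2(Y-Y^{(i)})s_i-s_i^2$ over $i$:

$$J_n'\ge\Big\{2Y(Y-EY)-\sum_is_i^2\Big\}-2\sum_iY^{(i)}s_i .$$

The term in braces is a uniformly bounded symmetric statistic with mean at least $\operatorname{Var}Y$, so Lemma 1(b) applies to it. The last sum satisfies Lemma 1(c), because $nE(Y^{(n)}s_n)^2\le R^4$. Hence $\liminf\mathcal L_N[J'_n-\operatorname{Var}Y]\ge0$ almost surely.

Next, $\sigma_n^2=\operatorname{Var}Y+EJ_n'/n$, and $J_n'/n$ is bounded and symmetric. Lemma 1(b) therefore gives $\liminf\mathcal L_N[(1+1/n)J_n'-\sigma_n^2]\ge0$. Finitely many terms do not affect the limit, so $1+1/n$ can be replaced by $1+\eta$ for any $\eta>0$. Since $\sigma_n^2\le R^2$, letting $\eta\to0$ proves the first claim. For the second, $\sigma_n^2$ converges to the variance of the clipped limit, which increases to $\sigma^2$ as $R\to\infty$. ∎

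For $t_n=\langle z,T_n\rangle$ we have $\langle z,C_nz\rangle\ge(n-1)^2J_n/n$. Thus, in every direction $z$ in which the centered estimator has a limit law at rate $\sqrt n$, the averaged LOO kernel is asymptotically at least the variance of that law.

## 4 The LOO kernel on parametric families

**The Fisher kernel.** Let $p_\theta$ be densities with a common support, indexed by an open set $\Theta\subset\mathbb R^d$. We call the family *regular* if the following conditions hold.

1. The map $\psi(\theta)=2\sqrt{p_\theta}$ is $C^2$ into $H$.
2. For each compact subset of $\Theta$ there is $\delta>0$ with the following property. For $\theta$ in that subset, $\theta'\mapsto p_{\theta'}/p_\theta$ is $C^2$ from the $\delta$-ball around $\theta$ into $L^2(P_\theta)$, with first and second derivatives bounded uniformly in $\theta$.
3. The scores $u_a=\partial_a\log p_\theta$ have finite moments of all orders.

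Examples are exponential families, mixtures parametrized by their weights, and smooth families of positive distributions on a finite set. The Fisher information matrix may be singular.

Let $v_1,\dots,v_r$ be an orthonormal basis in $L^2(P_\theta)$ of the span of the scores, and put $\xi_a=v_a\sqrt{p_\theta}$. The Fisher kernel at $\theta$, its features and its dual form are

$$K_f(x,x')=\sum_av_a(x)v_a(x'),\qquad \phi_i^f=\sum_av_a(X_i)\xi_a,\qquad \Pi=\sum_a\xi_a\otimes\xi_a .$$

Thus $\langle\phi^f_i,\phi_j^f\rangle=K_f(X_i,X_j)$, and the projection $\Pi$ has the integral kernel $K_f(x,x')\sqrt{p_\theta(x)p_\theta(x')}$.

**The lower bound.** We say that an estimator is *accurate at $\theta$* if

$$E_\theta\|T_n-\psi(\theta)\|^2=O\big((\log n)^\kappa/n\big)\quad\text{for some }\kappa<1. \tag{2}$$

No uniformity in $\theta$ is required, and $T_n$ need not lie in the family.

**Theorem 2.** *Take any estimator and any regular family. For Lebesgue-almost every $\theta$ at which the estimator is accurate, the following hold $P_\theta$-almost surely.*

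*(a) For every $v$ in the span of the scores,*

$$\bar A_N(v):=\mathcal L_N\Big[\frac1n\sum_{i=1}^nv(X_i)\,\phi_{n,i}\Big]\longrightarrow v\sqrt{p_\theta}\quad\text{in }H.$$

*(b) $\bar C_N=\Pi+Q_N+o(1)$, where $Q_N$ is positive semidefinite and the error is in trace norm.*

*(c) For every such $v$, $\ \liminf\mathcal L_N\big[n^{-2}\sum_{i,j}v(X_i)K_\ell(X_i,X_j)v(X_j)\big]\ge E_\theta v^2$. The Fisher kernel attains this bound.*

(Proof) The accurate parameters form a countable union of compact sets, on each of which (2) holds with a fixed constant and a fixed $\kappa\in(0,1)$. Fix such a set $\Theta_0$. By linearity, it is enough to prove (a) for the score $u$ of one coordinate. Write $\partial$ for the derivative in that coordinate, so that $\partial\psi=u\sqrt{p_\theta}$. Let $b_n(\theta)=E_\theta T_n-\psi(\theta)$ be the bias.

*Step 1: removing the randomness.* Fix $\theta\in\Theta_0$. Put $\Delta_n=T_n-\psi(\theta)$ and $M_n=\sum_{i\le n}u(X_i)$. Then

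$$\frac1n\sum_iu(X_i)\phi_{n,i}=\frac{n-1}n\,\Delta_nM_n-\frac{n-1}n\sum_i\Delta_n^{(i)}u(X_i).$$

By (2), the last term satisfies Lemma 1(c), so its logarithmic average vanishes.

Choose $\eta>0$ with $\kappa+2\eta<1$, and let

$$Y_n=\frac{n-1}n\,\Delta_nM_n\,\mathbf 1\{|M_n|\le\sqrt n(\log n)^\eta\}.$$

Lemma 1(b) applies to $Y_n$, with exponent $\kappa+2\eta$. By the law of the iterated logarithm, the indicator is eventually 1. Moreover, $E|M_n/\sqrt n|^q\le C_q$ for every $q\ge2$. By the Cauchy–Schwarz inequality, the truncation changes the expectation by at most $C_q'(\log n)^{(\kappa-\eta(q-2))/2}$, which tends to zero for large $q$.

Differentiating $E_\theta T_n$ gives $E_\theta[\Delta_nM_n]=\partial\psi+\partial b_n$, and this vector has norm $O((\log n)^{\kappa/2})$. We conclude that, almost surely,

$$\bar A_N(u)=u\sqrt{p_\theta}+\mathcal L_N[\partial b_n(\theta)]+o(1). \tag{3}$$

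*Step 2: bounds near $\Theta_0$.* Let $\theta\in\Theta_0$ and $|\theta'-\theta|\le\delta/\sqrt n$, where $\delta$ is small and depends only on $\Theta_0$. Put $\rho=p_{\theta'}/p_\theta$, and let $\partial$ act on $\theta'$. We claim that, in $L^2(P_\theta^n)$,

$$\|\partial^k\rho^{\otimes n}\|\le Cn^{k/2},\qquad k=0,1,2. \tag{4}$$

Indeed, $E_\theta\rho=1$ and $\|\rho-1\|\le C/\sqrt n$, so $\|\rho\|^2\le1+C/n$. This proves the case $k=0$.

Since $E_\theta\partial\rho=0$, we can write $\partial\rho=\alpha\rho+s$ with $s\perp\rho$, $\|s\|\le C$ and $\alpha=O(n^{-1/2})$. Let $S_k$ be the sum of the tensors with $s$ in $k$ positions and $\rho$ in the others. These tensors are orthogonal, so $\|S_k\|\le Cn^{k/2}$. We have $\partial\rho^{\otimes n}=n\alpha S_0+S_1$. The second derivative is $n(n-1)\alpha^2S_0+2(n-1)\alpha S_1+2S_2$, plus $n$ tensors of bounded norm that contain $\partial^2\rho$. This proves (4).

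Now $b_n(\theta')=E_\theta[\Delta_n\,\rho^{\otimes n}]-(\psi(\theta')-\psi(\theta))$. By (2) and (4), throughout the $\delta/\sqrt n$-neighborhood of $\Theta_0$,

$$\|\partial^kb_n\|\le C(\log n)^{\kappa/2}\,n^{(k-1)/2},\qquad k=0,1,2. \tag{5}$$

*Step 3: cancellation between sample sizes.* By mollifying an indicator, we obtain a smooth function $\chi_n$ that equals 1 near $\Theta_0$, is supported inside this neighborhood, and satisfies $|\partial^k\chi_n|\le Cn^{k/2}$ for $k\le2$. The functions $f_n=\chi_nb_n$ satisfy (5) everywhere and are supported in one bounded set. For $m\le n$, integration by parts gives

$$\Big|\int\langle\partial f_m,\partial f_n\rangle\,d\theta\Big|=\Big|\int\langle\partial^2f_m,f_n\rangle\,d\theta\Big|\le C(\log n)^\kappa\sqrt{m/n}.$$

By Lemma 1(a), $\mathcal L_N[\partial f_n]\to0$ for almost every $\theta$. On $\Theta_0$ we have $\partial f_n=\partial b_n$. Together with (3), this proves (a).

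*Step 4: the kernel.* Give the pair $(n,i)$, for $2\le n\le N$ and $i\le n$, the weight $w_{n,i}=1/(h_Nn^2)$. Then

$$\bar C_N=\sum w_{n,i}\,\phi_{n,i}\otimes\phi_{n,i},\qquad \bar A_N(v)=\sum w_{n,i}\,v(X_i)\phi_{n,i}.$$

The matrix $\Gamma_{ab}=\sum w_{n,i}v_a(X_i)v_b(X_i)$ tends to the identity by the strong law of large numbers. For $z\in H$, project the array $\langle z,\phi_{n,i}\rangle$ onto the arrays $v_a(X_i)$ in $\ell^2(w)$. Projection does not increase the norm, so

$$\bar C_N\succeq\sum_{a,b}(\Gamma^{-1})_{ab}\,\bar A_N(v_a)\otimes\bar A_N(v_b).$$

By (a), the right side tends to $\Pi$ in trace norm. This proves (b).

The quadratic form in (c) is $\|n^{-1}\sum_iv(X_i)\phi_{n,i}\|^2$. The inequality follows from (a) and Jensen's inequality. For the Fisher features, the form tends to $E_\theta v^2$ by the strong law. ∎

**The case of equality.** The next theorem is a converse to the theorem of [20]. It shows that one observable number, the trace, determines whether the LOO features are asymptotically the Fisher features.

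**Theorem 3.** *At every $\theta$ where the conclusion of Theorem 2 holds, almost surely,*

$$\mathcal L_N\Big[\frac1n\sum_i\|\phi_{n,i}-\phi_i^f\|^2\Big]=\mathcal L_N\Big[\frac1n\sum_iK_\ell(X_i,X_i)\Big]-r+o(1). \tag{6}$$

*Suppose that the average on the right tends to $r$ almost surely. Then:*

*(a) $\mathcal L_N\big[n^{-2}\sum_{i,j}|K_\ell(X_i,X_j)-K_f(X_i,X_j)|\big]\to0$ almost surely.*

*(b) For $z\in H$, let $W_n=\sqrt n\,\langle z,\,T_n-\psi(\theta)-n^{-1}\sum_i\phi_i^f\rangle$, and let $\omega_n$ be a median of $W_n$. Then $\mathcal L_N[P_\theta(|W_n-\omega_n|>\varepsilon)]\to0$ for every $\varepsilon>0$.*

(Proof) The left side of (6) equals

$$\operatorname{tr}\bar C_N-2\sum_a\langle\bar A_N(v_a),\xi_a\rangle+\operatorname{tr}\Gamma .$$

The last two terms tend to $-2r$ and $r$, which proves (6).

Put $\alpha_n^2=n^{-1}\sum_i\|\phi_{n,i}-\phi^f_i\|^2$ and $\beta_n^2=n^{-1}\sum_i\|\phi_i^f\|^2$. Under the assumption, $\mathcal L_N[\alpha_n^2]\to0$, while $\beta_n^2\to r$. The sum in (a) is at most $\alpha_n^2+2\alpha_n\beta_n$, so (a) follows.

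For (b), apply Theorem 1 to $t_n=W_n/\sqrt n$, with $a_n=\sqrt{n-1}$, $c_n=\omega_{n-1}/a_n$ and $R=1$. Up to a term that does not depend on $i$, we have $t_n^{(i)}=-\langle z,\phi_{n,i}-\phi^f_i\rangle/(n-1)$. Hence $a_n^2J_n\le2\|z\|^2\alpha_n^2$, and Theorem 1 forces $\mathcal L_N[\sigma_n^2]\to0$. For $\varepsilon\le1$, comparison with an independent copy gives $\sigma_n^2\ge\frac14\varepsilon^2P_\theta(|W_{n-1}-\omega_{n-1}|>\varepsilon)$. This proves (b). ∎

## 5 Applications and examples

**Half-sampling.** A discontinuous estimator can have a very large trace. Bagging removes this problem, by an argument like that of [17]. Let $A$ be a uniformly random subset of $\{1,\dots,n\}$, and put $\tilde T_n=E_AT_{|A|}(X_A)$, with an arbitrary fixed $T_0$. This is again an estimator, and it is accurate wherever $T_n$ is.

With $\tau_i=2\cdot\mathbf 1_{i\in A}-1$, we have $\tilde T_n-\tilde T_n^{(i)}=E_A[\tau_i\,T_{|A|}(X_A)]$. The $\tau_i$ are orthonormal and have mean zero. So, for any bounded operator $B$, the LOO features of $\tilde T_n$ satisfy

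$$\frac1n\sum_i\|B\phi_{n,i}\|^2\le n\,E_A\big\|B\big(T_{|A|}(X_A)-\psi(\theta)\big)\big\|^2. \tag{7}$$

In the two corollaries, $\bar C_N$ and $\bar A_N$ are computed from $\tilde T_n$.

**Recovering the Fisher kernel.** If the estimates lie in the model, the Fisher kernel itself can be recovered. This needs neither derivatives nor efficiency.

**Corollary 1.** *Let the family be regular, with nonsingular Fisher information and with $\psi$ a homeomorphism onto its image. Suppose that $T_n$ takes values in $\psi(\Theta)$. Let $\hat\Pi_N$ be the spectral projection of $\bar C_N$ for the eigenvalues above $1/2$. For almost every $\theta$ at which $T_n$ is accurate and $E_\theta\|T_n-\psi(\theta)\|^4=o(1/n)$, we have $\hat\Pi_N\to\Pi$ in probability, in Hilbert–Schmidt norm.*

(Proof) Take $T_0\in\psi(\Theta)$. By Taylor's theorem and the assumptions on $\psi$,

$$\|(I-\Pi)(y-\psi(\theta))\|\le C\|y-\psi(\theta)\|^2\qquad\text{for all }y\in\psi(\Theta).$$

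So (7) with $B=I-\Pi$ gives $E\operatorname{tr}((I-\Pi)\bar C_N)\to0$. Since $\hat\Pi_N\preceq2\bar C_N$, it follows that $\operatorname{tr}\hat\Pi_N-\operatorname{tr}(\Pi\hat\Pi_N)\to0$ in probability. By Theorem 2(b), eventually $\operatorname{tr}\hat\Pi_N\ge d$, while $\operatorname{tr}(\Pi\hat\Pi_N)\le d$. Both traces therefore tend to $d$, and so $\|\hat\Pi_N-\Pi\|_{HS}^2\to0$. ∎

**Classification.** Let $p_0$ and $p_1$ be unknown class densities, and let $p_t=(1-t)p_0+tp_1$ for $0<t<1$. This family is regular. Its score is $u=(\eta-t)/(t(1-t))$, where $\eta=tp_1/p_t$ is the class posterior.

From $N$ unlabeled examples and a density estimator $\hat p_n$, form the kernel

$$k_N(x,x')=1+\frac{\bar C_N(x,x')}{\sqrt{\hat p_N(x)\hat p_N(x')}},$$

where the fraction is zero if its denominator vanishes. Given $m$ independent labeled examples, minimize the empirical Huber loss over the unit ball of the function space of $k_N$. This loss is $s^2$ for a residual $|s|\le1$, and $2|s|-1$ otherwise. Let $\hat\eta$ be the minimizer, clipped to $[0,1]$.

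**Corollary 2.** *Let $T_n=2\sqrt{\hat p_n}$ be any symmetric density estimator. For almost every $t$ at which $\limsup_n nE_t\|T_n-\psi(t)\|^2\le D$, and for every $m$,*

$$\limsup_NE\int(\hat\eta-\eta)^2\,dP_t\le4\sqrt{\frac{1+2D}m}.$$

The bound depends on the estimator only through $D$. For maximum likelihood in a regular model, $D$ is typically the number of parameters. Here the estimator may be a black box.

(Proof) Write $q=\hat p_N$ and set $\eta=t$ outside the support of $p_t$. Let $f=t+t(1-t)\bar A_N(u)/\sqrt q$. Its squared norm in the space of $k_N$ is at most

$$t^2+t^2(1-t)^2\sum w_{n,i}u(X_i)^2\longrightarrow t^2+\operatorname{Var}\eta\le t<1 .$$

So $f$ eventually lies in the unit ball. The score $u$ is bounded, so Theorem 2(a) and the consistency of $q$ give $\|f-\eta\|_{L^2(q)}\to0$ in probability. Also $\int k_N(x,x)q\,d\mu\le1+\operatorname{tr}\bar C_N$, and (7) with $B=I$ gives $\limsup E\operatorname{tr}\bar C_N\le2D$.

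Condition on the unlabeled examples. Suppose first that the labeled inputs and the test input are drawn from $q$, with labels drawn according to $\eta$. We use the Rademacher bound for kernel classes [2]: for an $L$-Lipschitz loss, empirical risk minimization over the unit ball has expected excess risk at most $2L(Ek(X,X)/m)^{1/2}$ relative to that ball. The Huber loss is 2-Lipschitz and is at most the squared loss. Clipping does not increase it, and it equals the squared loss after clipping. So, when $f$ lies in the ball,

$$E\|\hat\eta-\eta\|^2_{L^2(q)}\le4\sqrt{(1+\operatorname{tr}\bar C_N)/m}+\|f-\eta\|^2_{L^2(q)} .$$

The squared error is at most 1. Replacing $q$ by $p_t$ therefore changes its expectation by at most $m+1$ times their total variation distance, which tends to zero. Taking expectations and applying Jensen's inequality finishes the proof. ∎

**The restrictions are necessary.** Consider the family $N(\theta,1)$, with sample mean $\hat\theta$. Define $j$ by $4^j\le n<4^{j+1}$.

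Averaging over $n$ cannot be omitted. The estimate $2^{-j}\lfloor2^j\hat\theta\rfloor$ has risk $O(1/n)$. If $n$ is not a power of 4, its LOO kernel is identically zero unless $\hat\theta$ is within $\max_i|X_i-\hat\theta|/(n-1)$ of the grid. The probability of this event tends to zero.

The exceptional null set cannot be omitted either. Hodges' estimate $\hat\theta\,\mathbf 1\{|\hat\theta|>n^{-1/4}\}$ is accurate at every $\theta$. At $\theta=0$, its LOO kernel is almost surely zero for all large $n$.

Finally, the exponent in (2) cannot be raised above 1.

**Theorem 4.** *For every $\varepsilon>0$, there are a regular family and a symmetric density estimator with risk $O((\log n)^{1+\varepsilon}/n)$, uniformly in $\theta$, that have the following property. For every $\theta$ there is $z\in H$ with $\langle z,\Pi z\rangle=1$ and $\langle z,\bar C_Nz\rangle\to0$ almost surely.*

(Proof) Let $\mathcal X=\mathbb R\times[0,1]$. Under $p_\theta$, let $x$ be $N(\theta,1)$, and let $y$ be uniform and independent of $x$. Let $\hat\theta$ be the mean of the $x$-coordinates. Take distinct Rademacher functions $e_{j,c}(y)$ for $j\ge1$ and $c\in\mathbb Z$. Put $\lambda_j=j^{(1+\varepsilon)/2}$ and $\Lambda(s)=(1-|s|)_+$. For $4^j\le n<4^{j+1}$, define

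$$\nu=\lambda_j2^{-j}\sum_c\Lambda(2^j\hat\theta-c)\,e_{j,c},\qquad \sqrt{\hat p_n}=\sqrt{p_{\hat\theta}(x)}\,\Big(\sqrt{1-\|\nu\|^2}+\nu(y)\Big).$$

For $j=0$ and for the finitely many $j$ with $\lambda_j2^{-j}>1/2$, set $\nu=0$ instead. Since $|\nu|\le\lambda_j2^{-j}$, this defines a density with the stated risk.

Given $\theta$, let

$$\zeta=\sum_{j\ge1}\ \sum_{c:\,|c-2^j\theta|\le j^{\varepsilon/4}+1}\frac{c-2^j\theta}{2\lambda_j}\,e_{j,c},\qquad z=\sqrt{p_\theta(x)}\,\big(x-\theta-\zeta(y)\big).$$

Then $\|\zeta\|^2\le C\sum_jj^{-1-\varepsilon/4}<\infty$, and $\langle z,\Pi z\rangle=1$. With $\delta=\hat\theta-\theta$, a Gaussian integral gives

$$\langle z,T_n\rangle=e^{-\delta^2/8}\Big(\delta\sqrt{1-\|\nu\|^2}-2\langle\zeta,\nu\rangle\Big).$$

We have $\sum_c\Lambda(s-c)=1$ and $\sum_cc\,\Lambda(s-c)=s$. So, for large $j$, the condition $2^j|\delta|\le j^{\varepsilon/4}$ implies $2\langle\zeta,\nu\rangle=\delta$. In that case

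$$|\langle z,T_n\rangle|\le|\delta|\,\|\nu\|^2\le j^{\varepsilon/4}\lambda_j^2\,8^{-j}=o(1/n).$$

Almost surely, $|\delta|=O(\sqrt{\log\log n/n})$, and deleting one point changes $\hat\theta$ by $O(\sqrt{\log n}/n)$. For all large $n$, the condition therefore holds for the full sample and for each of its $n$ deletions. Hence $\max_i|\langle z,\phi_{n,i}\rangle|\to0$, which proves the theorem. ∎

## 6 Conclusion

We showed that the Fisher kernel is a lower bound for the averaged LOO kernel of every symmetric estimator whose risk is within a factor $(\log n)^\kappa$, $\kappa<1$, of the parametric rate. The bound holds in dual form, at almost every parameter of each regular family on which that rate is attained. The dual form is defined at unseen examples, and it carries the classification guarantee of the Fisher kernel over to black-box estimators with a parametric rate.

The results are asymptotic, and our error bounds decay only as a power of $\log N$. For estimators with polynomially slower rates, only Theorem 1 applies, and Theorem 4 shows that further assumptions would be needed. The boundary case $\kappa=1$ remains open.
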